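# Learning the Cost from Partially Overlapping Samples via Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-regularized unbalanced optimal transport (CR-UOT) aligns two datasets by learning a ground cost while leaving some points unmatched. We study what can be learned when only some points have a partner in the other dataset and the partners are hidden. First, for Gibbs kernels that are not too peaked, we prove that entropic UOT with Kullback–Leibler penalties is asymptotically the negative log-likelihood of this model, up to an explicit cost regularizer. The penalty weight is $\varepsilon$ times the odds of having a partner. Second, we prove that such data carry the same information, up to constants, as the true pairs mixed with independent decoy pairs. This determines the sample complexity of learning any family of costs over any known marginals, up to one logarithmic factor, and a CR-UOT estimator attains it. For inner-product costs between Gaussian datasets of different dimensions, we obtain a formula for the number of shared points needed.

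## 1 Introduction

Optimal transport (OT) between heterogeneous spaces needs a cost that is rarely known. Cost-regularized OT [2] learns it together with the plan, and unbalanced OT (UOT) [3, 4] allows part of the mass to stay unmatched. Pardini and Papagiannouli [1] combine the two into CR-UOT. They observe that it improves the alignment of single-cell modalities when subsampling leaves many cells without a partner; see also [5].

Their theory concerns the optimization problem, and the marginal penalty is chosen by grid search. Finite-sample theory for entropic UOT [6] estimates the plan of a given cost. This leaves open which penalty corresponds to a given overlap, how much overlap is needed to learn the cost, and whether another method could manage with less.

Data with a hidden pairing are called *broken samples* [7, 8]. Sharp detection thresholds are known for a given joint law [9]; see [10, 11] for detection with unknown regression coefficients or partial correlation. Learning from unpaired batches is studied in [12, 13]. For Gaussian clouds in one-to-one correspondence, [14, 15, 16] give conditions for recovering the pairing or the rotation. To our knowledge, no earlier result gives the sample complexity of estimating a general dependence under partial overlap. That requires comparing two arbitrary dependent models, whose likelihoods are both sums over all matchings.

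**Contributions.**

- **Formulation:** We show that CR-UOT with the KL penalties of [1] is asymptotically maximum likelihood when $\lambda/(\lambda+\varepsilon)$ equals the fraction of points that have a partner (Theorem 3.1, Corollary 3.2).
- **Theory:** We bound the divergence between any two partial-overlap models, from above and below, by explicit integrals (Theorem 4.1). We deduce that a CR-UOT estimator has essentially optimal sample complexity for every family of costs (Theorems 4.4 and 4.5). The constants do not depend on the dimensions, the marginals or the sample sizes.
- **Applications:** For inner-product costs we find the required number of shared points up to logarithmic factors (Theorem 5.1).

All proofs are in the Appendix.

## 2 Background

**Notations.** Let $\mathcal X,\mathcal Y$ be Polish spaces with known finite positive measures $a,b$. We write $|\mu|$ for total mass. We fix $\delta\in(0,1/2]$, and $C$ denotes positive constants depending only on $\delta$. Put
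$$\mathrm{kl}(u|v)\triangleq u\log\frac uv-u+v=(u-v)^2\int_0^1\frac{(1-s)\,ds}{(1-s)v+su},$$
with value $+\infty$ for $u<0$. The divergence $\mathrm D_{\rm KL}$ is the integral of $\mathrm{kl}$ of the densities. The function $\mathrm{kl}$ is jointly subadditive, and
$$\frac{(u-v)^2}{2\max(u,v)}\le \mathrm{kl}(u|v)\le\frac{(u-v)^2}{v}.\tag{1}$$
We use the marking theorem and the Mecke formula for Poisson processes as in [26].

**Partially overlapping samples.**

**Definition 2.1 (Admissible plans).** For a measure $\gamma=T\,a\otimes b$ with $0\le T<\infty$, let
$$\tau_1(x)=\int T(x,y)\,db(y),\qquad \tau_2(y)=\int T(x,y)\,da(x).$$
We call $\gamma$ *admissible* if $\tau_1,\tau_2\le1-\delta$ everywhere. Its *cost* is $-\log T$.

**Definition 2.2 (Batches).** Draw three independent Poisson processes: shared pairs $(x,y)$ with intensity $\gamma$, unmatched points $x$ with intensity $(1-\tau_1)a$, and unmatched points $y$ with intensity $(1-\tau_2)b$. A *batch* consists of the two unordered collections $X=\{x_i\}$ and $Y=\{y_j\}$ of all points so obtained. Its law is $\mathbb P_\gamma$.

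Thus $X$ and $Y$ are Poisson with intensities $a$ and $b$, and $\tau_1(x)$ is the probability that $x$ has a partner. The model arises when each modality of a Poisson population of cells is retained independently, with probabilities that may depend on the cell type. This is a Poisson version of the subsampling in [1]. For bounded $f,g$,
$$\mathbb E_\gamma\prod_i(1+f(x_i))\prod_j(1+g(y_j))=\exp\Big(\int f\,da+\int g\,db+\int f(x)g(y)\,d\gamma\Big).\tag{2}$$

**Unbalanced optimal transport.** We index the points of $X$ and $Y$ jointly by $u$, and write $\tau_u$ for $\tau_1(x_i)$ or $\tau_2(y_j)$. For a matrix $P\ge0$, $r_u$ is the corresponding row or column sum. Let $\mathbf T=(T_{ij})=(T(x_i,y_j))$ and
$$\mathcal H(P)=\sum_{i,j}P_{ij}\Big(\log\frac{P_{ij}}{T_{ij}}-1\Big),\qquad \mathcal A(\gamma)=\sum_u\tau_u-|\gamma|.$$

**Problem 2.3 (Entropic UOT on a batch).** The two-sided and one-sided problems are
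$$\mathsf U(\gamma)\triangleq\min_{P\ge0}\ \mathcal H(P)+\sum_u\frac{\tau_u}{1-\tau_u}\,\mathrm{kl}(r_u|\tau_u),$$
$$\mathsf U^{\to}(\gamma)\triangleq\min_{P\ge0}\ \mathcal H(P)+\sum_{u\in Y}\mathrm{kl}(1-r_u|1-\tau_u).$$

**Remark 2.4.** Let $a=n\alpha$ and $b=m\beta$ for probability measures $\alpha,\beta$. Let $\gamma_c=k\,e^{-c/\varepsilon}\alpha\otimes\beta$, where $\gamma_c/k$ is a coupling of $\alpha$ and $\beta$. Any continuous cost on compact spaces has this property after subtracting its Sinkhorn potentials. Then $\tau_1=k/n$ and $\tau_2=k/m$, and $\mathcal A$ does not depend on $c$.

Put $\hat\alpha=\frac1n\sum_i\delta_{x_i}$ and $\hat\beta=\frac1m\sum_j\delta_{y_j}$. The objective of [1] at a fixed cost is
$$\mathsf{UOT}^c_\varepsilon=\min_\pi\int c\,d\pi+\mathrm D_{\varphi_1}(\pi_1|\hat\alpha)+\mathrm D_{\varphi_2}(\pi_2|\hat\beta)+\varepsilon\mathrm D_{\rm KL}(\pi|\hat\alpha\otimes\hat\beta).$$
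Substituting $P=k\pi$ gives $\mathsf U(\gamma_c)=\frac k\varepsilon\mathsf{UOT}^c_\varepsilon-k|\hat\alpha||\hat\beta|$ for the entropy functions
$$\varphi_i=\lambda_i\,\mathrm{kl}(\cdot|1),\qquad\lambda_1=\frac{\varepsilon k}{n-k},\qquad\lambda_2=\frac{\varepsilon k}{m-k}.\tag{3}$$
The same identity holds for $\mathsf U^\to$ with $\varphi_1=0$ and $\varphi_2(s)=\frac\varepsilon{\tau_2}\mathrm{kl}(1-\tau_2s|1-\tau_2)$.

CR-UOT minimizes $\mathsf{UOT}_\varepsilon^c+\mathcal R(c)$ over $c$. We allow nonconvex $\mathcal R$, since passing to its convex envelope does not change the minimum.

## 3 UOT as a Likelihood

Let $\mathcal L_\gamma=d\mathbb P_\gamma/d\mathbb P_0$, and let $N$ be the number of observed points.

**Theorem 3.1.** Suppose that $\gamma$ satisfies $\delta\le\tau_1,\tau_2\le1-\delta$ and $T\le\eta$. Let $s\ge1$ with $\eta s\le1/C$. For every admissible $\gamma_*$, with $\mathbb P_{\gamma_*}$-probability at least $1-2(|a|+|b|)e^{-s}$,
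$$\Big|\log\mathcal L_\gamma+\mathsf U(\gamma)+\mathcal A(\gamma)+\tfrac12\log\det(I-\mathbf T\mathbf T^\top)\Big|\le CN(\eta s)^{3/2}.$$

**Corollary 3.2.** In the setting of Remark 2.4, let $n\to\infty$ with $k/n,k/m\in[\delta,1-\delta]$. Let $\mathcal F$ be a finite family of costs, possibly depending on $n$, such that
$$\max_{c\in\mathcal F}\|e^{-c/\varepsilon}\|_\infty\,\log(n\,\#\mathcal F)=o(n^{1/3}).$$
Use the penalties (3) and the regularizer $\mathcal R(c)=\frac\varepsilon{2k}\log\det(I-\mathbf T_c\mathbf T_c^\top)$. Then, with probability tending to one and uniformly on $\mathcal F$,
$$\log\mathcal L_{\gamma_c}=-\frac k\varepsilon\big[\mathsf{UOT}^c_\varepsilon+\mathcal R(c)\big]+\Xi+o(1),$$
where $\Xi$ does not depend on $c$.

The error tends to zero in the full log-likelihood, without division by the sample size. Hence the CR-UOT minimizer maximizes the likelihood up to a factor $1+o(1)$. For any prior, reweighting by $\exp(-\frac k\varepsilon[\mathsf{UOT}^c_\varepsilon+\mathcal R(c)])$ gives the Bayes posterior up to the same factor.

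The determinant is a partial-matching analogue of McCullagh's approximation of the permanent [18]; see also [19]. A different likelihood interpretation of balanced entropic OT, through deconvolution, is due to Rigollet and Weed [17].

## 4 Optimal Learning of the Cost

We now drop the upper bound on $T$ and the lower bound on $\tau_1,\tau_2$.

### 4.1 The information in a batch

Define
$$\mathsf h^2(\gamma,\gamma')\triangleq\int\big(\sqrt{1+T}-\sqrt{1+T'}\big)^2da\,db,\qquad \mathsf K(\gamma'|\gamma)\triangleq\int\mathrm{kl}(1+T'|1+T)\,da\,db.$$
These are the Rényi divergence of order $1/2$ and the KL divergence between Poisson processes with intensities $a\otimes b+\gamma'$ and $a\otimes b+\gamma$. In that simpler experiment, the true pairs are observed intact among independent decoy pairs. If $T,T'\le R$, then
$$\mathsf h^2\le\mathsf K\le C\log(e+R)\,\mathsf h^2.\tag{4}$$

**Theorem 4.1.** For all admissible $\gamma,\gamma'$,
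$$\frac\delta{80}\,\mathsf h^2(\gamma,\gamma')\le-2\log\int\sqrt{d\mathbb P_\gamma\,d\mathbb P_{\gamma'}}\le\mathrm D_{\rm KL}(\mathbb P_{\gamma'}|\mathbb P_\gamma)\le C\,\mathsf K(\gamma'|\gamma).$$

In the setting of Remark 2.4, write $K=e^{-c/\varepsilon}$. For bounded kernels, $\mathsf h^2\asymp\frac{k^2}{nm}\|K-K'\|^2_{L^2(\alpha\otimes\beta)}$, so a batch is worth about $k^2/(nm)$ labelled pairs. Where the kernels exceed $nm/k$, the shared points are worth as much as labelled pairs.

**Remark 4.2.** The last inequality needs $\delta>0$. Take $a=b=n\alpha$, $T'=1/n$ and $T=0$, so that $\mathsf K\le1$. The two samples always have equal size under $\gamma'$, and this event has probability $O(n^{-1/2})$ under $\gamma$.

### 4.2 An oracle inequality

**Problem 4.3 (CR-UOT estimator).** Suppose we are given $B\ge1$ independent batches, a finite family $\mathcal F$ of admissible plans, and $\Gamma:\mathcal F\to[0,\infty)$. Define
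$$\hat\gamma\in\operatorname*{arg\,min}_{\gamma\in\mathcal F}\ \sum_{\text{batches}}\big[\mathsf U^\to(\gamma)+\mathcal A(\gamma)\big]+2\Gamma(\gamma).$$

The matching probabilities are part of each candidate, so they are learned along with the cost. The one-sided objective reduces to a mixture criterion with an outlier class, of the kind used in coherent point drift [21].

**Theorem 4.4.** Let $\kappa=\delta/320$. For every admissible true plan $\gamma_*$, whether or not it belongs to $\mathcal F$,
$$\mathbb E\,\mathsf h^2(\hat\gamma,\gamma_*)\le\min_{\gamma\in\mathcal F}\Big\{C\,\mathsf K(\gamma_*|\gamma)+\frac{\Gamma(\gamma)}{\kappa B}\Big\}+\frac1{\kappa B}\log\sum_{\gamma\in\mathcal F}e^{-\Gamma(\gamma)-\kappa B\mathsf h^2(\gamma,\gamma_*)}.$$

The last term is nonpositive when $\sum_\gamma e^{-\Gamma(\gamma)}\le1$.

### 4.3 Sample complexity of an arbitrary family

Let $\mathcal G$ be any family of admissible plans with $T\le R$. Let $H(r)$ be the logarithm of the largest size of an $r$-separated subset of $(\mathcal G,\mathsf h)$ of diameter at most $4r$. This is local entropy in the sense of Le Cam and Birgé [24]. Put
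$$\mathsf B(r)\triangleq\sup_{r'\ge r}\frac{H(r')}{r'^2}.$$

**Theorem 4.5.** For every $r>0$, the following hold.

1. If any estimator based on $B$ batches satisfies $\sup_{\gamma_*\in\mathcal G}\mathbb E\,\mathsf h^2(\hat\gamma,\gamma_*)\le r^2/16$, then
$$B\ge\frac{\mathsf B(r)}{C\log(e+R)}.$$
2. If $B\ge C(\mathsf B(r)+r^{-2})$, then Problem 4.3, with $\Gamma=0$ and $\mathcal F$ a maximal $r$-separated subset of $\mathcal G$, gives
$$\sup_{\gamma_*\in\mathcal G}\mathbb E\,\mathsf h^2(\hat\gamma,\gamma_*)\le C\log(e+R)\,r^2.$$

The term $r^{-2}$ affects only the constants when $r\ge1$ or $H(r)>0$. In these cases, CR-UOT matches every other estimator in both risk and sample size, up to a factor $C\log(e+R)$. No smoothness or convexity of $\mathcal G$ is needed. In Remark 2.4, this factor is a constant whenever $e^{-c/\varepsilon}\le nm/k$.

## 5 Application to inner-product costs

Let $p\ge q\ge2$ and $\rho\in(0,1)$. Take $a=n\,\mathcal N(0,I_p)$, $b=m\,\mathcal N(0,I_q)$ and $1\le k\le(1-\delta)\min(n,m)$. For $M\in\mathbb R^{q\times p}$ with $MM^\top=I_q$, let $\gamma_M$ be $k$ times the law of
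$$\big(x,\ \rho Mx+\sqrt{1-\rho^2}\,z\big),$$
where $x,z$ are independent standard Gaussians. This is Remark 2.4 with $\varepsilon=(1-\rho^2)/\rho$ and
$$c_M(x,y)=-\langle Mx,y\rangle+\tfrac\rho2\big(\|Mx\|^2+\|y\|^2\big)-\varepsilon\mathcal I,\qquad \mathcal I=-\tfrac q2\log(1-\rho^2).$$
The marginals carry no information about $M$. Put $L=\log(nm)$ and
$$k_*\triangleq\max_{0\le s\le1}\Big[pq\,(nm)^s(1-\rho^2)^{sq/2}(1-s^2\rho^2)^{q/2}\Big]^{1/(1+s)}.$$

**Theorem 5.1.** Assume $L\ge2$ and $\mathcal I\le L$. Suppose a single batch is drawn from $\mathbb P_{\gamma_{M_*}}$.

1. Let $\Delta\in(0,2]$ and $k\ge k_*L^{8/\Delta}$. Solve Problem 4.3 with $\Gamma=0$ over a maximal $\sqrt{(1-\rho^2)/k}$-separated set of matrices in Frobenius norm. Then, for every $M_*$,
$$\mathbb P\big(\|\hat M-M_*\|_F^2\ge2q\Delta\big)\le C/L.$$
2. Let $k\le k_*$ and let $M_*$ be Haar distributed. Every estimator with $\hat M\hat M^\top=I_q$ satisfies
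$$\mathbb E\,\tfrac1q\langle\hat M,M_*\rangle_F\le C\sqrt{Lk/k_*}.$$

So $k_*$ shared points are necessary and sufficient, up to powers of $L$. For fixed $p,q$, this number is $\sqrt{nm}\,(1-\rho^2)^{q/4}$ up to such powers. If $\rho\to0$ and $A=\log(nm/pq)\ge0$, then up to $o(L)$,
$$\log\frac{k_*}{pq}=\begin{cases}A/2-\mathcal I,&\mathcal I\le A/4,\\ (\sqrt A-\sqrt{\mathcal I})_+^2,&\mathcal I\ge A/4.\end{cases}$$

## 6 Conclusion and future work

The marginal penalty of entropic UOT encodes the odds that a point has a partner, and CR-UOT learns the cost with essentially optimal sample complexity. Optimality for arbitrary families is proved for the one-sided penalty. For the two-sided KL penalty it is proved in the range of Corollary 3.2. Our results assume known marginal intensities and global minimization over the cost. Treating unknown marginals, and deciding when block coordinate descent finds the minimizer, remain open.

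## A Appendix for Section 3

### A.1 An expansion of the matching polynomial

Let $t$ be a symmetric nonnegative $N\times N$ matrix with zero diagonal and row sums at most $A$. Put $\theta=A/(1+A)$ and
$$Z(t)=\sum_{\text{matchings }\sigma}\ \prod_{\{u,v\}\in\sigma}t_{uv},\qquad V(t)=\max_{P}\sum_{\{u,v\}}P_{uv}\Big(\log\frac{t_{uv}}{P_{uv}}+1\Big)-\sum_u\mathrm{kl}(1-r_u|1),$$
where $P$ is symmetric and nonnegative with zero diagonal and row sums $r_u$.

The map $\Phi(l)_u=-\log(1+\sum_vt_{uv}e^{l_v})$ is a $\theta$-contraction of $\{l\le0\}$ in the sup norm. Its fixed point $\log\mu$ therefore satisfies
$$\|l-\log\mu\|_\infty\le(1+A)\|l-\Phi(l)\|_\infty\quad\text{for all } l\le0.\tag{5}$$
The matrix $P_{uv}=t_{uv}\mu_u\mu_v$ has row sums $1-\mu_u\le\theta$. It satisfies the first-order conditions for $V(t)$, so it is the maximizer.

**Lemma A.1.** If $\max t_{uv}\le\eta$, with $\eta$ small enough in terms of $A$, then
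$$\log Z(t)=V(t)-\tfrac12\log\det(I+P)+O_A(N\eta^2).$$

*Proof.* All implied constants depend only on $A$.

*Step 1: Deleting vertices.* Let $Z^S$ be the matching polynomial after deleting the vertex set $S$. For distinct $u,v\notin S$, set
$$p^S_u=\frac{Z^{S+u}}{Z^S},\qquad\chi^S_{uv}=\frac{p_u^{S+v}}{p_u^S}-1=\chi^S_{vu},\qquad\Pi^S_{uv}=t_{uv}\,p_u^S\,p_v^{S+u}.$$
The Heilmann–Lieb recursion [20] reads $1/p_u^S=1+\sum_{w\notin S+u}t_{uw}p_w^{S+u}$. Hence $p^S_u\in[1-\theta,1]$, $\Pi^S_{uw}\le\eta$ and $\sum_w\Pi^S_{uw}\le\theta$. Subtracting the recursions for $S$ and $S+v$ gives
$$\frac{\chi^S_{uv}}{1+\chi^S_{uv}}=\Pi^S_{uv}-\sum_{w\notin S+u+v}\Pi^S_{uw}\,\chi_{wv}^{S+u}.\tag{6}$$
For small $\eta$, downward induction on $\#S$ gives $|\chi^S_{uv}|\le2\eta/(1-\theta)$.

We omit $S$ when it is empty. The recursion becomes
$$1/p_u=1+\sum_vt_{uv}p_v(1+\chi_{uv}).\tag{7}$$
By (5), $z_u\triangleq\log(p_u/\mu_u)=O(\eta)$. Each deletion changes $\log p_u$ by $O(\eta)$, so $\Pi^S_{uw}-P_{uw}=O(t_{uw}\eta(1+\#S))$.

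*Step 2: The first correction.* Let $Q=P(I+P)^{-1}=P-PQ$. Its entries are $O(\eta)$ by the Neumann series. Let $e_j$ be the maximum of $|\chi^S_{uv}-Q_{uv}|$ over $\#S=j$, with $e_j=0$ when fewer than two vertices remain. Subtracting $Q=P-PQ$ from (6) gives
$$e_j\le O((1+j)\eta^2)+\theta e_{j+1},$$
so $e_0=O(\eta^2)$. Multiply (7) by $\mu_u$ and expand. Since $P_{uu}=0$,
$$((I+P)z)_u=-(PQ)_{uu}+O(\eta^2)=Q_{uu}+O(\eta^2).\tag{8}$$

*Step 3: Integration.* Replace $t$ by $st$ with $0<s\le1$, and let a dot denote $s\,d/ds$. The derivatives of $\log Z$ and $V$ are $\frac12\sum_u(1-p_u)$ and $\frac12\sum_u(1-\mu_u)$. With $\omega=(I+P)^{-1}\mu$, equation (8) gives
$$s\frac d{ds}(\log Z-V)=-\tfrac12\sum_u\omega_uQ_{uu}+O(Ns^2\eta^2).$$
Differentiating the fixed-point equation gives $\omega_u=1+2\dot\mu_u/\mu_u$. Thus $\dot P_{uv}=\frac12(\omega_u+\omega_v)P_{uv}$, and
$$s\frac d{ds}\log\det(I+P)=\sum_u\omega_uQ_{uu}.$$
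Integrate against $ds/s$. All three terms of the lemma vanish at $s=0$. ∎

### A.2 Proof of Theorem 3.1

*Step 1: The likelihood.* Summing over matchings $\sigma$ between $X$ and $Y$, we have
$$\mathcal L_\gamma=e^{|\gamma|}\sum_\sigma\prod_{(i,j)\in\sigma}T_{ij}\prod_{u\text{ unmatched}}(1-\tau_u).$$
Indeed, by the Mecke formula, the measure with this density has generating functional (2).

View $\mathbf T$ as the weights $T_{uv}$ of a bipartite graph, and put $t_{uv}=T_{uv}/((1-\tau_u)(1-\tau_v))$. Define
$$\mathsf U'=\min_P\ \mathcal H(P)+\sum_u\mathrm{kl}(1-r_u|1-\tau_u).$$
We have $\mathrm{kl}(1-r|1-\tau)=\mathrm{kl}(1-r|1)-\tau-(1-r)\log(1-\tau)$. So $\mathsf U'$ and $V(t)$ have the same optimizer, and
$$\log\mathcal L_\gamma+\mathsf U'+\mathcal A(\gamma)=\log Z(t)-V(t).\tag{9}$$

*Step 2: Row sums.* Put $\zeta=\sqrt{\eta s}$. For fixed $x$, Bernstein's inequality gives $|\sum_jT(x,y_j)-\tau_1(x)|\le C\zeta$ outside an event of probability $2e^{-s}$. The partner of an observed point contributes at most $\eta$ to its sum. Apply the Mecke formula to the three processes of Definition 2.2, for rows and for columns. With the probability stated in the theorem,
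$$\sum_vT_{uv}=\tau_u+O(\zeta)\quad\text{for all }u.$$
We work on this event.

*Step 3: Changing the penalty.* Apply (5) with $l_u=\log(1-\tau_u)$. It shows that the optimizer $\mathbf P$ of $\mathsf U'$ has entries $T_{ij}(1+O(\zeta))$.

By the first-order conditions, the optimizer of $\mathsf U$ has entries $T_{uv}e^{f_u+f_v}$, where
$$f_u=-\tau_u\log\Big(\tau_u^{-1}\sum_vT_{uv}e^{f_v}\Big).$$
Hence $\|f\|_\infty\le(1-\delta)(\|f\|_\infty+C\zeta)$, and $f=O(\zeta)$.

Both optimizers therefore have $r_u=\tau_u+O(\zeta)$. On this range both penalties equal $\frac{(r_u-\tau_u)^2}{2(1-\tau_u)}+O(\zeta^3)$. Testing each problem with the optimizer of the other gives $|\mathsf U-\mathsf U'|\le CN\zeta^3$.

*Step 4: The determinant.* By Lemma A.1, the right side of (9) equals $-\frac12\log\det(I-\mathbf P\mathbf P^\top)+O(N\eta^2)$. By Schur's test, $\mathbf P$ and $\mathbf T$ have operator norm at most $1-\delta/2$. On the segment between them, the gradient of the log-determinant has Frobenius norm at most $C\|\mathbf T\|_F$. Replacing $\mathbf P$ by $\mathbf T$ therefore costs at most $C\zeta\|\mathbf T\|_F^2\le CN\zeta\eta$. Since $\eta\le\zeta^2$, the theorem follows. ∎

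**Proof of Corollary 3.2.** Take $s=2\log(n\,\#\mathcal F)$ and $\eta=\max_c\|e^{-c/\varepsilon}\|_\infty/n$. Apply Remark 2.4 and a union bound, noting that $N\le Cn$ with probability tending to one. ∎

## B Appendix for Section 4

### B.1 The one-sided objective

Put $\nu_\gamma(y)=1-\tau_2(y)+\sum_iT(x_i,y)\ge\delta$. Minimizing column by column gives
$$\ell_\gamma\triangleq-\mathsf U^\to(\gamma)-\mathcal A(\gamma)=\sum_j\log\nu_\gamma(y_j)-\int(\nu_\gamma-1)\,db.$$
In this subsection the data have law $\mathbb P_{\gamma_*}$, and a star refers to $\gamma_*$. Given $X$, the sample $Y$ is the union of independent parts: a Poisson process of intensity $(1-\tau_{2*})b$ and, for each $i$, at most one point with sub-probability law $T_*(x_i,\cdot)b$. In particular, its conditional mean measure is $\nu_*b$.

We write
$$F=T_*-T,\qquad G=T_*+T,\qquad d^2=\int\frac{F^2}{2+G}\,da\,db,\qquad \mathcal J(f)=\sum_if(x_i)-\int f\,da.$$
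Then $\mathsf h^2(\gamma,\gamma_*)\le d^2\le2\mathsf K(\gamma_*|\gamma)$. The integral of $G$ in either variable is at most $2$.

**Lemma B.1.** $\mathbb E\,e^{(\ell_\gamma-\ell_*)/2}\le\exp\big(-\frac\delta{160}\mathsf h^2(\gamma,\gamma_*)\big)$.

*Proof.* *Step 1: Conditioning on $X$.* For $g\ge-1$ depending on $X$, the inequality $1+u\le e^u$ gives
$$\mathbb E\Big[\prod_j(1+g(y_j))\,\Big|\,X\Big]=e^{\int g(1-\tau_{2*})db}\prod_i\Big(1+\int g\,T_*(x_i,\cdot)\,db\Big)\le e^{\int g\nu_*db}.$$
Put $\xi=\nu_*-\nu_\gamma$, $S=\nu_*+\nu_\gamma$ and $\Psi=\int\xi^2/S\,db$. The choice $1+g=\sqrt{\nu_\gamma/\nu_*}$ gives
$$\mathbb E[e^{(\ell_\gamma-\ell_*)/2}\mid X]\le\exp\Big(-\tfrac12\int(\sqrt{\nu_\gamma}-\sqrt{\nu_*})^2db\Big)\le e^{-\Psi/4}.$$

*Step 2: The mean of $\Psi$.* Fix $y$. Then $\xi=\mathcal J(F)$ and $S=2+\mathcal J(G)$. Let $f=F/(2+G)$, which is bounded by $1$. The formulas for the second and third Poisson cumulants give
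$$\mathbb E\frac{\xi^2}S\ge\mathbb E\big[2\xi\mathcal J(f)-S\mathcal J(f)^2\big]=\int\big(2Ff-(2+G)f^2\big)da=\int\frac{F^2}{2+G}\,da.$$
Hence $\mathbb E\Psi\ge d^2$. Also $\Psi\le2|b|+2\#X$, so $\Psi$ is integrable.

*Step 3: Adding a point.* Let $D_x\Psi$ be the change in $\Psi$ when $x$ is added to $X$. Since $|\xi|\le S$ and $|F|\le G$,
$$\Big|\frac{(\xi+F)^2}{S+G}-\frac{\xi^2}S\Big|\le3G\frac{|\xi|}S+\frac{F^2}{S+G}\le4G.$$
Thus $|D_x\Psi|\le8$. By Cauchy–Schwarz,
$$(D_x\Psi)^2\le36\int G\frac{\xi^2}{S^2}\,db+4\int\frac{F^2}{S+G}\,db.$$
Since $S\ge2\delta$, integration in $x$ gives $\int(D_x\Psi)^2da\le(36\Psi+4d^2)/\delta$.

*Step 4: The lower tail.* Wu's modified logarithmic Sobolev inequality [25] for a Poisson functional $W$ states that
$$\mathrm{Ent}(e^W)\le\mathbb E\Big[e^W\int\big(D_xW\,e^{D_xW}-e^{D_xW}+1\big)da\Big].$$
The integrand is at most $(D_xW)^2$ when $|D_xW|\le1$. Take $W=-s\Psi$ with $0<s\le1/8$. Since $\Psi$ and $e^{-s\Psi}$ are negatively correlated,
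$$\frac d{ds}\Big(\frac1s\log\mathbb Ee^{-s\Psi}\Big)=\frac{\mathrm{Ent}(e^{-s\Psi})}{s^2\,\mathbb Ee^{-s\Psi}}\le\frac{40}\delta\,\mathbb E\Psi.$$
Integrating from $0$ to $s=\delta/80$ gives $\log\mathbb Ee^{-s\Psi}\le-\frac\delta{160}\mathbb E\Psi$. Since $s\le1/4$, Steps 1 and 2 complete the proof. ∎

**Lemma B.2.** $\mathbb E(\ell_*-\ell_\gamma)\le C\,\mathsf K(\gamma_*|\gamma)$.

*Proof.* The left side equals $\mathbb E\int\mathrm{kl}(\nu_*|\nu_\gamma)\,db$. Fix $y$ and let $E=\{x:G(x,y)>1\}$, so that $a(E)\le2$. Write
$$\nu_\gamma=\Big[1-\tfrac\delta2-\tau_2+\sum_{x_i\notin E}T(x_i,y)\Big]+\Big[\tfrac\delta2+\sum_{x_i\in E}T(x_i,y)\Big].$$
Split $\nu_*$ in the same way, and use the subadditivity of $\mathrm{kl}$.

The first brackets are at least $\delta/2$ and differ by $\mathcal J(F1_{E^c})-\int_EF\,da$. By (1), their expected contribution is at most
$$\frac2\delta\Big[\int_{E^c}F^2da+\Big(\int_EF\,da\Big)^2\Big]\le\frac{12}\delta\int\frac{F^2}{2+G}\,da.$$
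Here we used Cauchy–Schwarz and $\int_E(2+G)\,da\le6$.

The second brackets agree if no $x_i$ lies in $E$. If $J\ge1$ points lie there, share $\delta/2$ equally among them. The integral formula for $\mathrm{kl}$ gives $\mathrm{kl}(w+u|w+v)\le w^{-1}\mathrm{kl}(1+u|1+v)$ for $0<w\le1$. So the contribution is at most
$$\frac{2J}\delta\sum_{x_i\in E}\mathrm{kl}\big(1+T_*(x_i,y)\,|\,1+T(x_i,y)\big).$$
By the Mecke formula, its mean is at most $\frac6\delta\int\mathrm{kl}(1+T_*|1+T)\,da$. Integrate in $y$. ∎

### B.2 Proof of Theorem 4.1

Put $W=(\ell_{\gamma'}-\ell_\gamma)/2$. By Cauchy–Schwarz,
$$\Big(\int\sqrt{d\mathbb P_\gamma\,d\mathbb P_{\gamma'}}\Big)^2\le\mathbb E_\gamma e^W\,\mathbb E_{\gamma'}e^{-W}.$$
Two applications of Lemma B.1 give the first inequality. The second is Jensen's inequality.

For the third, we index laws by densities and write $\mathrm D_2(\mathbb Q|\mathbb Q')=\log\int(d\mathbb Q/d\mathbb Q')^2d\mathbb Q'$. The Donsker–Varadhan inequality gives
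$$\mathrm D_{\rm KL}(\mathbb P|\mathbb Q')\le2\mathrm D_{\rm KL}(\mathbb P|\mathbb Q)+\mathrm D_2(\mathbb Q|\mathbb Q').\tag{10}$$
In Steps 1 and 2, $S$ and $S+F$ are nonnegative densities whose matching probabilities are at most $1-\delta/2$.

*Step 1: Revealing the pairs.* For Poisson processes with intensity densities $\lambda'$ and $\lambda$, we have $\mathrm D_2=\int(\lambda'-\lambda)^2/\lambda$. Apply this to the three processes of Definition 2.2. Cauchy–Schwarz gives $(\int F\,db)^2\le\int F^2/S\,db$, and likewise in $x$. By data processing,
$$\mathrm D_2(\mathbb P_{S+F}|\mathbb P_S)\le C\int\frac{F^2}S\,da\,db.\tag{11}$$

*Step 2: Hiding a perturbation in the unmatched points.* Suppose that the integral of $|F|$ in either variable is at most $\delta/4$. We claim that
$$\mathrm D_2(\mathbb P_{S+F}|\mathbb P_S)\le C\int F^2da\,db.\tag{12}$$

Let $a^0\ge\frac\delta2a$ and $b^0\ge\frac\delta2b$ be the intensities of unmatched points under $S$. Consider the bilinear form $w(f,g)=\int f(x)g(y)F\,da\,db$ on $L^2(a^0)\times L^2(b^0)$. By Schur's test its singular values $s_i$ are at most $1/2$. Moreover, $\sum s_i^2\le4\delta^{-2}\int F^2$.

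For bounded $f,g$, let $\mathcal E(f,g)$ be the product of $1+f$ and $1+g$ over the unmatched points, multiplied by $e^{-\int fda^0-\int gdb^0}$. Then
$$\mathbb E\,\mathcal E(f,g)\mathcal E(f',g')=e^{\langle f,f'\rangle+\langle g,g'\rangle}.$$
Let $\mathsf g_1,\mathsf g_2$ be independent isonormal Gaussian processes on the two Hilbert spaces. The variables
$$\mathcal E'(f,g)=\exp\big(\mathsf g_1(f)+\mathsf g_2(g)-\tfrac12\|f\|^2-\tfrac12\|g\|^2\big)$$
have the same inner products. Hence $\mathcal E'(f,g)\mapsto\mathcal E(f,g)$ extends to an isometry of the closed spans.

Let $\varrho$ be the Gaussian likelihood ratio that gives correlation $s_i$ to the $i$-th pair of singular coordinates of $w$. It satisfies $\mathbb E\varrho^2=\prod_i(1-s_i^2)^{-1}$ and $\mathbb E\,\varrho\,\mathcal E'(f,g)=e^{w(f,g)}$. Project $\varrho$ onto the span and apply the isometry. We obtain a function $\Theta$ of the unmatched points, possibly signed, such that
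$$\mathbb E\,\Theta\,\mathcal E(f,g)=e^{w(f,g)},\qquad\mathbb E\Theta^2\le e^{2\sum s_i^2}.$$
The shared pairs are independent of $\Theta$. So the signed measure $\mathbb E[\Theta\mid X,Y]\,\mathbb P_S$ has the generating functional (2) of $\mathbb P_{S+F}$. Generating functionals determine finite signed measures, by the monotone class theorem. Thus $d\mathbb P_{S+F}/d\mathbb P_S=\mathbb E[\Theta\mid X,Y]$, and Jensen's inequality gives (12).

*Step 3: Truncation.* Write $\mathsf K=\mathsf K(\gamma'|\gamma)$. Let $T_0=\min(T',2(1+T))$, which is admissible and lies between $T$ and $T'$. Monotonicity of $\mathrm{kl}$ gives $\mathrm{kl}(T'|T_0)\le\mathrm{kl}(1+T'|1+T)$. By (1) and Cauchy–Schwarz,
$$\Big(\int(T'-T_0)\,db\Big)^2\le2\int\mathrm{kl}(T'|T_0)\,db,$$
and likewise in $x$. The KL divergence between Poisson processes is that of their intensities. Revealing the three processes therefore gives $\mathrm D_{\rm KL}(\mathbb P_{T'}|\mathbb P_{T_0})\le C\mathsf K$.

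Put $F=T_0-T$. Since $1+T_0\le3(1+T)$, inequality (1) gives $\int F^2/(1+T)\le6\mathsf K$.

*Step 4: Interpolation.* Let $J=\lceil8/\delta\rceil$. For $1\le j\le J$, set
$$T_j=T_0-\frac jJF,\qquad \tilde T_j=T_j+\frac FJ1_{\{T_j\ge1\}}.$$
Each $T_j$ is admissible, $T_J=T$, and $1+T_j\ge(1+T)/J$. The integral of $|F|/J$ in either variable is at most $\delta/4$. At each point, $\tilde T_j$ equals $T_j$ or $T_{j-1}$, so it is nonnegative.

Apply (12) to $\mathrm D_2(\mathbb P_{T_{j-1}}|\mathbb P_{\tilde T_j})$, using $1+T\le2J$ on $\{T_j<1\}$. Apply (11) to $\mathrm D_2(\mathbb P_{\tilde T_j}|\mathbb P_{T_j})$, using $T_j\ge(1+T)/(2J)$ on $\{T_j\ge1\}$. Both divergences are at most $C\mathsf K$. Starting from Step 3, we conclude by applying (10) $2J$ times. ∎

### B.3 Proof of Theorem 4.4

We use the argument of Barron and Cover [22], localized as in [23]. Let $\ell_\gamma$ now be summed over the batches, and put
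$$W=\sum_{\gamma\in\mathcal F}\exp\Big(\tfrac12(\ell_\gamma-\ell_*)-\Gamma(\gamma)+\kappa B\,\mathsf h^2(\gamma,\gamma_*)\Big).$$
By Lemma B.1 and independence, $\mathbb EW\le\sum_\gamma e^{-\Gamma(\gamma)-\kappa B\mathsf h^2(\gamma,\gamma_*)}$. Keep only the term of $\hat\gamma$ and use its optimality. For each $\gamma\in\mathcal F$ this gives
$$\kappa B\,\mathsf h^2(\hat\gamma,\gamma_*)\le\tfrac12(\ell_*-\ell_\gamma)+\Gamma(\gamma)+\log W.$$
Take expectations, and apply Lemma B.2 and Jensen's inequality. ∎

### B.4 Proof of Theorem 4.5

*Part 1.* Let $r'\ge r$, and take $J\ge2$ plans that are $r'$-separated with diameter at most $4r'$. By Markov's inequality, the estimator identifies each of them with probability at least $3/4$. Under the uniform prior, Fano's inequality then forces mutual information at least $\frac16\log J$. By Theorem 4.1 and (4), this information is at most $CB\log(e+R)r'^2$. Take the supremum over such sets and over $r'$.

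*Part 2.* A subset of $\mathcal G$ of diameter at most $4r'$ is covered by $e^{H(r')}$ sets of diameter at most $2r'$. By iteration, the number of points of $\mathcal F$ within distance $2^{j+1}r$ of $\gamma_*$ is at most
$$\exp\sum_{i=0}^jH(2^ir)\le\exp\big(2\cdot4^jr^2\,\mathsf B(r)\big).$$
Since $\mathsf h^2\le2|a|$, the set $\mathcal F$ is finite. If $\kappa B\ge4\mathsf B(r)+r^{-2}$, summing over dyadic shells gives
$$\sum_{\gamma\in\mathcal F}e^{-\kappa B\mathsf h^2(\gamma,\gamma_*)}\le e^{\kappa Br^2/2}+\sum_{j\ge1}e^{-4^j/2}\le e^{2\kappa Br^2}.$$
Some $\gamma\in\mathcal F$ lies within $r$ of $\gamma_*$. Conclude with (4) and Theorem 4.4. ∎

## C Appendix for Section 5

**Proof of Theorem 5.1.** Write $K_M=e^{-c_M/\varepsilon}$ and $T_M=\frac k{nm}K_M$. Let $\mathrm E$ denote expectation over one pair with law $\gamma_{M_*}/k$. Diagonalizing the quadratic form shows that $W=\log T_{M_*}$ has the law of
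$$\mathcal I-\log\frac{nm}k+\frac\rho2(\chi_q^2-\tilde\chi_q^2),$$
with independent chi-square variables. Hence
$$\mathrm Ee^{sW}=\Big(\frac k{nm}\Big)^se^{\Lambda(s)},\qquad\Lambda(s)=s\mathcal I-\frac q2\log(1-s^2\rho^2).$$
Let $\Sigma=\min_{s\in[0,1]}k\,\mathrm Ee^{sW}$, and fix a minimizer $s$. By the definition of $k_*$, we have $\Sigma\ge pq\,k/k_*$ if $k\ge k_*$, and $\Sigma\le pq\,k/k_*$ if $k\le k_*$. Also $k^2/(nm)\le\Sigma\le e^{2\mathcal I}$.

*Step 1: A truncated moment.* We claim that
$$\frac\Sigma{CL}\le k\,\mathrm E\min(1,e^W)\le\Sigma.\tag{13}$$
The middle term equals $\Sigma\,\mathrm E_s[\min(1,e^W)e^{-sW}]$, where $\mathrm E_s$ is tilted by $e^{sW}$. This gives the upper bound.

Since $q\ge2$, the tilted law of $W$ is log-concave. A log-concave variable lies on each side of its mean with probability at least $1/e$. If its variance is $v^2$, it lies within $1$ of its mean with probability at least $1/(C(1+v))$ [27].

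If $s=0$ the tilted mean is nonnegative, and if $s=1$ it is nonpositive. The first fact gives (13) in both cases. Otherwise the tilted mean is zero, so $u=qs\rho^2/(1-s^2\rho^2)\le L$. The tilted variance is then
$$\Lambda''(s)=q\rho^2+s\rho^2u+2u^2/q\le3L+L^2,$$
and the second fact gives (13).

*Step 2: Separation.* Suppose that $\|M-M_*\|_F^2\ge2q\Delta$. Put $\bar M=(M+M_*)/2$ and $D=(M-M_*)/2$. Gaussian integration, first in $y$ and then in $x$, gives
$$\int(K_MK_{M_*})^{\frac{1+s}2}d\alpha\,d\beta=e^{\Lambda(s)}(1-\theta)^{q/2}\det\big(I_p-\theta\bar M^\top\bar M+\theta'D^\top D\big)^{-1/2},$$
where
$$\theta=\frac{s(1+s)\rho^2}{1+s\rho^2}\in[0,1),\qquad\theta'=\frac{(1+s)\rho^2}{1-\rho^2}.$$
The matrix $I_p-\theta\bar M^\top\bar M$ is positive definite, is at most $I_p$, and has determinant at least $(1-\theta)^q$. Since $DD^\top\preceq I_q$, the integral is at most
$$e^{\Lambda(s)}\det(I_q+\theta'DD^\top)^{-1/2}\le e^{\Lambda(s)}(1+\theta')^{-\|D\|_F^2/2}\le e^{\Lambda(s)-\Delta\mathcal I/2}.$$
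Bound $\min(1,e^W)$ by $e^{sW}$ and the indicator below by $(2K_M/K_{M_*})^{(1+s)/2}$. This gives
$$k\,\mathrm E\big[\min(1,e^W)1_{\{T_M\ge T_{M_*}/2\}}\big]\le2\Sigma e^{-\Delta\mathcal I/2}.$$
For $T'<T/2$ we have $(\sqrt{1+T}-\sqrt{1+T'})^2\ge T\min(1,T)/32$. Together with (13), this yields
$$\mathsf h^2(\gamma_M,\gamma_{M_*})\ge\frac\Sigma{32}\Big(\frac1{CL}-2e^{-\Delta\mathcal I/2}\Big).\tag{14}$$

*Step 3: Part 1.* We may assume that $L$ is large. Since $e^{2\mathcal I}\ge\Sigma\ge pqL^{8/\Delta}$, the right side of (14) is at least $\Sigma/(CL)$.

We have $pq\le k\le nm$ and $(1-\rho^2)^{-1}\le e^L$. By a volume bound, the separated set therefore has log-cardinality at most $CpqL$. It contains a matrix $M$ with
$$\mathsf K(\gamma_{M_*}|\gamma_M)\le\mathrm D_{\rm KL}(\gamma_{M_*}|\gamma_M)=\frac{k\rho^2\|M-M_*\|_F^2}{2(1-\rho^2)}\le1.$$
Theorem 4.4 gives $\mathbb E\,\mathsf h^2(\gamma_{\hat M},\gamma_{M_*})\le CpqL$. By Markov's inequality, the error probability is at most $CpqL^2/\Sigma\le C/L$.

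*Step 4: Part 2.* We have $\mathrm{kl}(1+T|1)\le T\log(1+T)$ and
$$\log(1+e^W)\le(1+2L)\min(1,e^W)+e^{W-2L}.$$
With (13) and $\mathcal I\le L$, these give $\mathsf K(\gamma_{M_*}|0)\le(2+2L)\Sigma$. By Theorem 4.1, the mutual information between $M_*$ and the batch is at most $CL\Sigma$.

For a fixed $M$ with $\|M\|_F^2=q$, the variable $\langle M,M_*\rangle_F$ is centered and sub-Gaussian with variance proxy $Cq/p$ [28]. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\langle\hat M,M_*\rangle_F\le C\sqrt{qL\Sigma/p}\le Cq\sqrt{Lk/k_*}.\qquad∎$$
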